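# Polylogarithmic oracle complexity of penalized pseudomonotone equilibrium problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalty method for bilevel equilibrium problems requires solving equilibrium problems for the sum of two pseudomonotone bifunctions. Such a sum need not be pseudomonotone or have a Minty solution. We show that, in each fixed dimension $n$, it can nevertheless be solved to accuracy $\varepsilon$ with $O(\log^{n+3}(1/\varepsilon))$ exact subgradient evaluations. The bifunctions are assumed to be bounded on a known convex body, convex in the second variable and Hölder continuous in the first. Without any continuity, the same bound holds for a locally relaxed notion of solution. Only oracle calls are counted. We also show that pseudomonotonicity cannot be weakened to quasimonotonicity: for every $p$, there is a fixed dimension in which the sum of a Lipschitz quasimonotone map and an affine monotone map requires more than $\varepsilon^{-p}$ evaluations for all small $\varepsilon$.

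**Keywords** Bilevel equilibrium problem · Penalized equilibrium problem · Pseudomonotonicity · Quasimonotonicity · Oracle complexity

**Mathematics Subject Classification** 65K15 · 90C33 · 90C60

## 1 Introduction

Let $C\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $\psi,\phi:C\times C\to\mathbb R$ vanish on the diagonal. Write $S(C,\psi)$ for the set of points $x\in C$ such that $\psi(x,y)\ge0$ for all $y\in C$. The bilevel equilibrium problem is to

$$\text{find } x^*\in S(C,\psi)\text{ such that }\phi(x^*,y)\ge0\quad\forall y\in S(C,\psi).\tag{BEP}$$

The penalty method replaces it, for small $\lambda>0$, by the problem

$$\text{find } x\in C\text{ such that }\psi(x,y)+\lambda\phi(x,y)\ge0\quad\forall y\in C.\tag{PEP}$$

A bifunction $\theta$ is *pseudomonotone* if $\theta(x,y)\ge0$ implies $\theta(y,x)\le0$. It is *quasimonotone* if $\theta(x,y)>0$ implies $\theta(y,x)\le0$. Dinh and Muu [7] proved convergence of the penalty method for pseudomonotone $\psi$. Alleche [1] treated two pseudomonotone bifunctions that are upper semicontinuous only at the points of a coercivity set.

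In [1], the solutions of (PEP) come from Ky Fan's inequality, because addition destroys pseudomonotonicity (see also [12]). For example, the maps $1-x/2$ and $-1$ are pseudomonotone on $[-1,1]$, but their sum has no Minty solution. This raises the question of whether (PEP) is any easier than a general fixed point problem. For general Lipschitz maps, the latter needs a power of $1/\varepsilon$ evaluations already in the plane [11].

The usual methods place a hypothesis on the sum. The gap function method of [7] uses pseudo $\nabla$-monotonicity, and splitting methods use monotonicity of both terms or pseudomonotonicity of the sum [5,13]. Bounds polynomial in $\log(1/\varepsilon)$ are known for monotone problems [15] and under the Minty condition [2]. We know of no earlier bound of this kind for (PEP), even in fixed dimension.

In this paper, we show that pseudomonotonicity of the two separate terms is enough. For bounded bifunctions that are convex in the second variable, Theorem 1 finds a locally relaxed solution with a number of oracle calls that is polylogarithmic in the accuracy, for each fixed $n$. No continuity, strict monotonicity or error bound is assumed. For Hölder continuous data the output is an ordinary approximate solution. We then apply the result to (BEP). In the last section, we prove that if one term is only quasimonotone, no single power of $1/\varepsilon$ suffices in all dimensions.

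## 2 On a regularization of pseudomonotone bifunctions

We absorb $\lambda\le1$ into $\phi$ and write $\theta_1=\psi$, $\theta_2=\phi$. Balls are closed and Euclidean. In Sects. 2 and 3, we assume the following.

1. **(H1)** The set $C$ is known and $B(0,r)\subset C\subset B(0,1)$, with $r>0$.
2. **(H2)** For $k=1,2$, we have $|\theta_k|\le1$ and $\theta_k(x,x)=0$, and $\theta_k(x,\cdot)$ is convex.
3. **(H3)** Both $\theta_1$ and $\theta_2$ are pseudomonotone.

A *query* at an interior point $w$ of $C$ returns an exact subgradient $g_k(w)$ of $\theta_k(w,\cdot)$ at $w$. We count queries only.

For $\varepsilon,\delta\in(0,1]$, a point $x\in C$ is an *$(\varepsilon,\delta)$-solution* if

$$\sup_{w\in C\cap B(x,\delta)}\psi(w,y)+\sup_{w\in C\cap B(x,\delta)}\phi(w,y)\ge-\varepsilon\quad\forall y\in C.\tag{1}$$

This relaxation is in the spirit of Goldstein [9].

Put $N_k=g_k/\|g_k\|$, with $N_k=0$ where $g_k=0$. The subgradient inequality and (H3) give

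$$\langle N_k(w),u-w\rangle\ge0\ \Longrightarrow\ \langle N_k(u),w-u\rangle\le0.\tag{2}$$

Consequently,

$$\min_i\langle N_k(w_i),u-w_i\rangle\le0\quad\forall u\in\operatorname{conv}\{w_1,\dots,w_m\}.\tag{3}$$

Indeed, otherwise (2) gives $\langle N_k(u),w_i-u\rangle<0$ for every $i$, which is impossible.

We use Grünbaum's theorem [10]: a half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. We also use the minimax theorem in the following form. If the maximum of finitely many affine functions is at least $c$ on a compact convex set, then so is some convex combination of them.

The first lemma deals with a single map. The idea of cutting at a displaced point comes from [2]. An inner search replaces the Lipschitz assumption made there.

**Lemma 1** *Let $P\subset B(0,1)$ be nonempty, compact and convex, and let $0<q\le1/2$. Suppose an oracle returns vectors $f(w)$ with $\|f(w)\|\le2$. Suppose also that every finite family of its answers satisfies*

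$$\min_i\langle f(w_i),z-w_i\rangle\le q^2/8\quad\forall z\in\operatorname{conv}\{w_i\}.$$

*Then $O(n^2\ln^2(1/q))$ calls at points of $P$ suffice to find $y\in P$ and a finite set $W\subset P\cap B(y,q)$ of called points such that*

$$\max_{w\in W}\langle f(w),z-y\rangle\ge-q\quad\forall z\in P.\tag{4}$$

*Proof* If $P$ is a point, one call suffices. Otherwise, take volumes in the affine hull of $P$, and start with $Y=P$.

In each outer round, let $y$ be the centroid of $Y$ and set $Z=P$, $W=\emptyset$. Repeatedly take the centroid $z$ of $Z$ and call the oracle at $w=y+\frac q2(z-y)$.

- If $\langle f(w),z-y\rangle\le-q/2$, intersect $Y$ with $\{\langle f(w),\cdot-y\rangle\le0\}$ and begin a new outer round.
- Otherwise add $w$ to $W$. Stop if (4) holds. If it does not, intersect $Z$ with $\{\langle f(w),\cdot-z\rangle\le0\}$.

If (4) fails at $z^*$, then $Z$ contains $z^*+\frac q8(P-z^*)$. By Grünbaum's theorem, each outer round therefore makes $O(n\ln(1/q))$ calls.

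By the KKM lemma [8], some $y^*\in P$ satisfies $\langle f(w),y^*-w\rangle\le q^2/8$ at all points $w$ used so far to cut $Y$. At each such point, with the corresponding centroid $y$, we have $\langle f(w),y-w\rangle\ge q^2/4$. Hence $\langle f(w),y^*-y\rangle\le-q^2/8$, and $Y$ contains $y^*+\frac{q^2}{32}(P-y^*)$. So there are $O(n\ln(1/q))$ outer rounds. ∎

We now fix the parameters

$$\sigma=\varepsilon/8,\qquad \mu=\min\{2^{-n-10},\ \delta/6,\ \sigma^2r/2\},\qquad \xi=\mu^{21^{n+1}},$$

and define

$$D=(1-2\sigma)C,\qquad \rho(x)=\mu(2-\|x\|^2),\qquad \Omega=\bigcup_{x\in D}B(x,\rho(x)).$$

For a convex combination $\bar x=\sum\alpha_ix_i$ of points of $D$,

$$\sum\alpha_i\rho(x_i)=\rho(\bar x)-\mu\sum\alpha_i\|x_i-\bar x\|^2.\tag{5}$$

In particular, the compact set $\Omega$ is convex. Since $\Omega+B(0,\sigma r)\subset C$, we have $\|g_k\|\le1/(\sigma r)$ on $\Omega$.

We regularize each bifunction by solving its problem on the small balls $B(x,\rho(x))$. Ball subproblems are familiar in convex optimization [6]. Here the concavity of the radius produces strong pseudomonotonicity.

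A *call of type $k$* at $x\in D$ applies Lemma 1 to $N_k$ on $B(x,\rho(x))$, with tolerance $\xi^2$. This is allowed by (3). With the minimax theorem, it yields a point $\hat x$ of the ball, a finite set $W\subset\Omega\cap B(\hat x,\xi^2)$, and $v\in\operatorname{conv}N_k(W)$ such that

$$\langle v,u-\hat x\rangle\ge-\xi^2\quad\forall u\in B(x,\rho(x)).$$

If $\|v\|\ge\xi$, put $\nu=v/\|v\|$ and $f=\nu+2\mu x$. We call $f$ a *cut of type $k$ at $x$*. Note that $\|f\|\le2$.

Taking $u=x-\rho(x)\nu$ gives $\langle\nu,x-\hat x\rangle\ge\rho(x)-\xi$. Moreover,

$$\langle f,z-x\rangle+\mu\|z-x\|^2=\langle\nu,z-x\rangle+\rho(x)-\rho(z).$$

Hence, for all $z\in D$ and $u\in\mathbb R^n$,

$$\langle\nu,u-\hat x\rangle\ge\langle f,z-x\rangle+\mu\|z-x\|^2+\rho(z)-\|u-z\|-\xi.\tag{6}$$

**Lemma 2** *Let $f_1,\dots,f_m$ be cuts of the same type at $x_1,\dots,x_m$, and let $\bar x\in\operatorname{conv}\{x_i\}$. Then*

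$$\min_i\big(\langle f_i,\bar x-x_i\rangle+\mu\|\bar x-x_i\|^2\big)\le3\xi.$$

*Proof* Write $\bar x=\sum\alpha_ix_i$ and $u=\sum\alpha_i\hat x_i$. By (5), $\|u-\bar x\|\le\rho(\bar x)$. If the assertion fails, then (6) gives $\langle\nu_i,u-\hat x_i\rangle>2\xi$ for all $i$. So there are $w_i\in W_i$ with $\langle N_k(w_i),u-\hat x_i\rangle>2\xi^2$. For $\bar w=\sum\alpha_iw_i$, we obtain $\langle N_k(w_i),\bar w-w_i\rangle>0$ for all $i$, contrary to (3). ∎

A call may produce no cut. In that case, $x$ nearly solves the problem for $\theta_k$ alone. We say that $x\in D$ is an *$s$-centre of type $k$* if there is $\hat x\in B(x,\rho(x))$ with the following property: for every $u\in\Omega$, some $w\in\Omega\cap B(\hat x,s)$ satisfies

$$\langle N_k(w),u-\hat x\rangle\ge-s.$$

If $\|v\|<\xi$ in a call at $x$, then $x$ is a $2\xi$-centre.

**Lemma 3** *Let $\bar x=\sum_{i=1}^m\alpha_ix_i$ be a convex combination of $m\le n+1$ points of $D$. Let $\xi^{1/3}\le s\le\mu$, and suppose the following assumptions hold:*

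1. *$\mu\sum\alpha_i\|x_i-\bar x\|^2\ge3s$;*
2. *each $x_i$ either is an $s^3$-centre of type $k$, or has a cut $f_i$ of type $k$ with $\langle f_i,\bar x-x_i\rangle\ge-s$.*

*Then $\bar x$ is an $s$-centre of type $k$.*

*Proof* Put $\hat x=\sum\alpha_i\hat x_i$ and $E=B(\hat x,s)$. By (5),

$$E\subset B(\bar x,\rho(\bar x)-2s)\subset\Omega.$$

For each $i$ and each $c\in E$, there is $w_i\in\Omega\cap B(\hat x_i,s^3)$ such that

$$\langle N_k(w_i),c-w_i\rangle\ge-2s^3.\tag{7}$$

For a centre, this follows from the definition. For a cut, it follows from (6), which gives $\langle\nu_i,c-\hat x_i\rangle\ge s-\xi\ge0$.

By (7), any ball $B(c,R)\subset E$ with $R\ge2s^3$ contains a ball of radius $R/2-s^3$ on which $\langle N_k(w_i),\cdot-w_i\rangle\ge0$. Its centre is $c+(R/2+s^3)N_k(w_i)$.

Fix $u\in\Omega$ and put $c_0=\hat x+\frac s4(u-\hat x)$. Start with $B(c_0,2^{m+1}s^3)\subset E$, and apply the preceding observation successively for $i=1,\dots,m$. We obtain a point $w$ of this ball, and points $w_i\in B(\hat x_i,s^3)$, with $\langle N_k(w_i),w-w_i\rangle\ge0$ for all $i$.

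By (2), $\langle N_k(w),w_i-w\rangle\le0$ for all $i$. Averaging gives $\langle N_k(w),\hat x-w\rangle\le s^3$. Therefore

$$\tfrac s4\langle N_k(w),u-\hat x\rangle\ge-(2^{m+1}+1)s^3.$$

Since $s\le2^{-n-10}$, we get $\langle N_k(w),u-\hat x\rangle\ge-s$. Also $w\in E$, as required. ∎

Applying Lemma 1 to $N_k$ on $\Omega$ gives a $\xi$-centre $a_k\in D$ of type $k$. We fix $a_1$ and $a_2$ from now on. A call of type $k$ at $x$ is said to *fail* if it produces no cut, or if its cut $f$ satisfies

$$\|x-a_k\|\ge\mu^4/2\quad\text{and}\quad\langle f,a_k-x\rangle\ge-5\mu^{10}.\tag{8}$$

**Lemma 4** *If a call of type $k$ at $x$ fails, then $x$ is within distance $\mu^{10}$ of a $\mu^{19}$-centre of type $k$.*

*Proof* Only case (8) needs a proof. Put

$$\alpha=\mu^{10}/2,\qquad \bar x=(1-\alpha)x+\alpha a_k,\qquad s=5\mu^{10}\alpha.$$

Then $\langle f,\bar x-x\rangle\ge-s$, and

$$\mu\alpha(1-\alpha)\|x-a_k\|^2\ge\alpha\mu^9/8\ge3s.$$

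Lemma 3 shows that $\bar x$ is an $s$-centre. Finally, $s\le\mu^{19}$ and $\|\bar x-x\|\le\mu^{10}$. ∎

## 3 A bisection method for penalized equilibrium problems

We look for points that solve the problem for *some* convex combination of $\psi$ and $\phi$. Such a point gets colour 1 if $\psi$ has the larger weight, and colour 2 otherwise. Two nearby points of different colours give a solution for equal weights. Adjusting weights in this way goes back to Negishi [14].

To bring the colours together, we run a cutting plane method in the space of hyperplanes that separate them. Finding a new coloured point on a given hyperplane is a problem of the same kind in one dimension less.

For a *level* $i\in\{0,\dots,n\}$, put

$$d=\mu^{21^i},\qquad t=d^4,\qquad q=d^{10}.$$

The values at level $i+1$ are denoted by $d'$ and $q'$, so that $d'=d^{21}$. At every level, $3\xi\le q^2/8$.

A *$q$-cut at $y\in D$* is a cut produced by a call that did not fail, made at a point within distance $q$ of $y$. By Lemma 2, if $f_j$ are $q$-cuts of one type at points $y_j$, then

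$$\min_j\big(\langle f_j,z-y_j\rangle+\mu\|z-y_j\|^2\big)\le6q\quad\forall z\in\operatorname{conv}\{y_j\}.\tag{9}$$

Apply (9) at a midpoint, and note that $12q-\mu t^2/2<-3q$. For $q$-cuts $f$ at $y$ and $f'$ at $x$ of the same type, this gives

$$\|x-y\|\ge t\ \text{ and }\ \langle f,x-y\rangle\ge-3q\quad\Longrightarrow\quad\langle f',y-x\rangle<-3q.\tag{10}$$

Let $P\subset D$ be nonempty, compact and convex. A *certificate on $P$ with base $y\in P$*, at level $i$, is a nonempty finite family $\mathcal F$ of $q$-cuts at $y$ such that

$$\max_{f\in\mathcal F}\langle f,z-y\rangle\ge-q\quad\forall z\in P.\tag{11}$$

A *colouring* assigns 1 or 2 to each certificate, in such a way that a certificate containing only cuts of type $k$ gets colour $k$.

Consider a certificate of colour $k$ that contains cuts of both types. We associate with it an affine function $h_y$, with $h_y(y)=0$ and $\|\nabla h_y\|\le2$. It has the property that, for each $z\in P$, the certificate contains a cut $f$ of type $k$ and a cut $\tilde f$ of the other type such that

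$$\langle f,z-y\rangle\ge\min\{0,h_y(z)\}-2q,\qquad \langle\tilde f,z-y\rangle\ge\min\{0,-h_y(z)\}-2q.\tag{12}$$

To construct it, use the minimax theorem to find $\alpha\in[0,1]$ and convex combinations $\bar f_1,\bar f_2$ of the cuts of each type with

$$\langle(1-\alpha)\bar f_1+\alpha\bar f_2,z-y\rangle\ge-q\quad\forall z\in P.$$

Put $u=-\bar f_2$ if $\alpha\le1/2$, and $u=\bar f_1$ otherwise. In both cases, for $z\in P$,

$$\begin{aligned}\langle\bar f_1,z-y\rangle&\ge\min\{0,\langle u,z-y\rangle\}-2q,\\ \langle\bar f_2,z-y\rangle&\ge\min\{0,-\langle u,z-y\rangle\}-2q.\end{aligned}$$

Take $h_y=\langle u,\cdot-y\rangle$ for colour 1, and its negative for colour 2.

**Procedure Split$(P,i,\chi)$.** Here $\dim P\le n-i$, and $\chi$ is a colouring of the certificates on $P$ at level $i$. At level 0, we take $P=D$.

*Step 0.* If $i=0$, put $b_k=a_k$. If $i\ge1$, apply Lemma 1 on $P$ to the calls of type $k$, as Lemma 2 permits. This gives a certificate of colour $k$ with base $b_k$. Start the lists $A_k=\{b_k\}$, and put $Q=P$.

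*Step 1.* If $\operatorname{dist}(\operatorname{conv}A_1,\operatorname{conv}A_2)\le20t$, stop. Otherwise, identify affine functions with their coefficient vectors in $\mathbb R^{n+1}$, and let $\ell$ be the centroid of

$$\Lambda=\{l:\ \|l\|\le1,\ \ l\le-t\text{ on }A_1,\ \ l\ge t\text{ on }A_2\}.$$

*Step 2.* Run Split$(Q\cap\{\ell=0\},i+1,\chi')$. Here $\chi'$ gives colour 1 to a certificate exactly when its inequality (11), with tolerance $q'$, holds throughout $Q\cap\{\ell\ge0\}$. This run returns two certificates. Let $\mathcal F$ be their union, and let $x$ be the base of one of them.

*Step 3.* Regard $\mathcal F$ as a certificate on $P$ with base $x$, and let $k$ be its colour under $\chi$. Add $x$ to $A_k$ as a *regular* point. Replace $Q$ by $Q\cap\{h_x\ge0\}$, and go to Step 1.

*Failures.* If a call of type $k$ at a point $x$ fails, abandon all current runs at positive levels. The run at level 0 adds $x$ to $A_k$ as an *exceptional* point, leaves $Q$ unchanged, and goes to Step 1.

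**Proposition 1** *The procedure is well defined, and each run makes $O(n\ln(1/\xi))$ rounds. Moreover:*

1. *if $y$ is regular, then $h_y(z)\ge0$ for every non-exceptional point $z$ that is listed after $y$ or belongs to the other list;*
2. *a run at a positive level that is not abandoned finds two certificates of different colours whose bases are within distance $d$. These are the certificates it returns.*

*Proof* We argue by downward induction on $i$. At level $n$, the set $P$ is a point and the run stops after Step 0. Let $i<n$, and suppose that assertion 1 holds at the start of a round.

*The hyperplane.* The two convex hulls are more than $20t$ apart. So they are separated with margin $10t$ by an affine function with unit gradient and constant term at most 1 in modulus. The ball of radius $t$ around half of this function lies in $\Lambda$. Thus the centroid $\ell$ exists.

Every point of $\{\ell=0\}$ is at distance at least $t$ from all listed points. By assertion 1, the last non-exceptional point of each list lies in $Q$. Hence $Q\cap\{\ell=0\}$ is nonempty and has smaller dimension than $P$.

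We record the following fact. If $x\in Q\cap\{\ell=0\}$ and $y\in A_k$ is non-exceptional, then

$$\langle f,y-x\rangle<-3q\quad\text{for every $q$-cut $f$ of type $k$ at $x$.}\tag{13}$$

For regular $y$, this follows from $h_y(x)\ge0$, (12) and (10). For $y=b_k$ at a positive level, it follows from (11) and (10). For $y=a_k$ at level 0, it holds because the call that produced $f$ did not satisfy (8).

*The function $\chi'$ is a colouring.* Consider a certificate on $Q\cap\{\ell=0\}$. The points of $Q$ at which its inequality fails form a convex set that misses $\{\ell=0\}$. So the inequality holds throughout $Q\cap\{\ell\ge0\}$ or throughout $Q\cap\{\ell\le0\}$.

If the certificate contains only cuts of type $k$, then by (13) its inequality fails at the last non-exceptional point of $A_k$. It therefore gets colour $k$.

*The union is a certificate on $P$.* By induction, the two returned certificates have different colours under $\chi'$, and their bases are within $d'$. One is valid on each half of $Q$. Their union $\mathcal F$ consists of $q$-cuts at $x$, contains both types, and satisfies

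$$\max_{f\in\mathcal F}\langle f,z-x\rangle\ge-q'-2d'\ge-3d'\quad\forall z\in Q.$$

Put $\kappa=q/4$. Since $3d'/\kappa\le q$, it follows that

$$x+\kappa(z-x)\in Q\quad\Longrightarrow\quad\max_{f\in\mathcal F}\langle f,z-x\rangle\ge-q.\tag{14}$$

Note also that if $h_y(x)\ge q$, then $h_y(x+\kappa(z-x))\ge0$ for every $z\in P$.

Suppose that $h_y(x)<q$ for some regular $y$, and take the last such $y$. The point $x+\kappa(y-x)$ satisfies the later constraints by the preceding remark. It satisfies the constraint of $y$ and the earlier ones by assertion 1 and convexity. Thus it lies in $Q$, and (14) gives $f\in\mathcal F$ with $\langle f,y-x\rangle\ge-q$.

On the other hand, $0\le h_y(x)<q$. By (12), there are $q$-cuts of both types at $y$ whose scalar products with $x-y$ are at least $-3q$. This contradicts (10).

Hence $h_y(x)\ge q$ for all regular $y$, and (14) applies to every $z\in P$. So $\mathcal F$ is a certificate on $P$.

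*Assertion 1 is preserved.* The new point $x$ satisfies the earlier constraints. Let $y$ be a non-exceptional point of the other list. By (13), all cuts in $\mathcal F$ of that other type satisfy $\langle\tilde f,y-x\rangle<-3q$. The second inequality of (12), applied at $x$, then forces $h_x(y)>0$.

*Number of rounds.* All calls in Step 2 are made on $\{\ell=0\}$. Thus each new point, regular or exceptional, satisfies $\ell(x)=0$. Listing it reduces $\Lambda$ to a subset of a half-space through its centroid. Until the run stops, $\Lambda$ contains a ball of radius $t$. Grünbaum's theorem gives $O(n\ln(1/t))$ rounds, and $t\ge\xi$.

*Assertion 2.* When the run stops, choose $z_k\in\operatorname{conv}A_k$ with $\|z_1-z_2\|\le20t$. For regular $y\in A_1$, assertion 1 gives $h_y(z_2)\ge0$, so $h_y(z_1)\ge-40t$. By (12), and by (11) for $b_1$, every $y\in A_1$ has a $q$-cut $f$ of type 1 with

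$$\langle f,z_1-y\rangle\ge-40t-2q.$$

By (9), some $y\in A_1$ satisfies $\mu\|z_1-y\|^2\le41t$, and hence $\|z_1-y\|\le d/3$. The same argument applies to $A_2$. The two points obtained are within $2d/3+20t\le d$ of each other. ∎

We can now prove the main result.

**Theorem 1** *Suppose that (H1)–(H3) hold, and let $\varepsilon,\delta\in(0,1]$. There is a deterministic method that finds an $(\varepsilon,\delta)$-solution with at most*

$$2^{O(n^2)}\Big(\ln\frac{2}{r\varepsilon\delta}\Big)^{n+3}$$

*queries. The implied constant is absolute.*

*Proof* We work at level 0, where $d=\mu$, $t=\mu^4$ and $q=\mu^{10}$.

*The colouring.* Consider a certificate on $D$ with base $y$. For each $z\in D$, one of its cuts, produced at a point $x$, satisfies $\langle f,z-x\rangle\ge-3q$. Taking $u=z$ in (6) gives

$$\langle\nu,z-\hat x\rangle\ge\mu-3q-\xi\ge\xi.$$

So some point $w$ of the corresponding set $W$ satisfies $\langle N_k(w),z-\hat x\rangle\ge\xi^2$. Hence $\langle g_k(w),z-w\rangle\ge0$.

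Thus the finitely many known affine functions $\langle g_k(w),\cdot-w\rangle$ attached to the certificate have a nonnegative maximum on $D$. They are minorants of the functions $\theta_k(w,\cdot)$, and all the points $w$ lie within $3\mu$ of $y$. Choose a convex combination of them that is nonnegative on $D$. Let $\chi$ assign colour 1 if the total weight of type 2 is at most $1/2$, and colour 2 otherwise.

Run Split$(D,0,\chi)$. Call a point *$k$-good* if it is a regular point of $A_k$ or a $\mu$-centre of type $k$. We shall select $x^*\in D$ within $3\mu$ of both a 1-good point and a 2-good point.

*Case 1: $h_y(x)<0$ for some regular $y$ and some $x$ in the other list, say $A_k$.* Put $x^*=y$. This point is good for its own colour.

By Proposition 1, $x$ is exceptional. By Lemma 4, it is within $q$ of a $\mu^{19}$-centre $x_2$ of type $k$. By (12), there is a cut $f$ of type $k$, at a point $x_1$ within $q$ of $y$, such that $\langle f,x_2-x_1\rangle\ge-6q$.

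If $\|x_2-x_1\|\le\mu$, then $x_2$ is the required $k$-good point. Otherwise, Lemma 3 applies with $s=\mu^5$ to $(1-\mu)x_1+\mu x_2$. This point is $k$-good and lies within $3\mu$ of $y$.

*Case 2: there is no such pair.* Choose $z_k\in\operatorname{conv}A_k$ with $\|z_1-z_2\|\le20t$, and put $x^*=z_1$. Fix $k$. By Carathéodory's theorem, write $z_k=\sum\alpha_jy_j$ with at most $n+1$ points $y_j\in A_k$.

If $y_j$ is regular, then $h_{y_j}(z_k)\ge-40t$. By (12), there is a cut $f_j$ of type $k$, at a point $x_j$ within $q$ of $y_j$, such that

$$\langle f_j,z_k-y_j\rangle\ge-40t-2q.$$

If $y_j$ is not regular, let $x_j$ be a $\mu^{19}$-centre of type $k$ within $q$ of it.

Put $\bar x=\sum\alpha_jx_j$ and $s=41t$. Each of the chosen cuts satisfies $\langle f_j,\bar x-x_j\rangle\ge-s$. If $\mu\sum\alpha_j\|x_j-\bar x\|^2\ge3s$, then $\bar x$ is $k$-good by Lemma 3. Otherwise, some $x_j$ is within $\sqrt{123\mu^3}\le\mu/2$ of $\bar x$, and $x_j$ or $y_j$ is $k$-good. In both situations, a $k$-good point lies within $2\mu$ of $x^*$.

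*The point $x^*$ is a solution.* Let $\Psi$ and $\Phi$ be the two suprema in (1), taken at $x^*$. They are convex functions, bounded by 1 in modulus. Recall that $6\mu\le\delta$.

A regular $k$-good point within $3\mu$ of $x^*$ gives

$$(1-\beta_k)\Psi+\beta_k\Phi\ge-\sigma\quad\text{on }D,\tag{15}$$

where $\beta_1\le1/2\le\beta_2$. A $\mu$-centre of type $k$ gives, for each $z\in D$, a point $w$ within $3\mu$ of it such that

$$\theta_k(w,z)\ge-2\mu\|g_k(w)\|\ge-\sigma.$$

So (15) holds in that case too, with $\beta_1=0$ or $\beta_2=1$.

A convex combination of the two inequalities (15) yields $\Psi+\Phi\ge-2\sigma$ on $D$. For $y\in C$, convexity now gives

$$-2\sigma\le(\Psi+\Phi)\big((1-2\sigma)y\big)\le(1-2\sigma)(\Psi+\Phi)(y)+4\sigma.$$

Hence $(\Psi+\Phi)(y)\ge-8\sigma=-\varepsilon$.

*Number of queries.* Put $B=n\ln(1/\xi)$. There are at most $(cB)^i$ runs at level $i$, for an absolute constant $c$. Step 0 makes $O(B^2)$ calls at the levels $1,\dots,n-1$, and two calls at level $n$. Each call takes $O(B^2)$ queries, and so does the computation of $a_1$ and $a_2$. The total is at most $(c'B)^{n+3}$ for an absolute constant $c'$. Since $B=21^{n+1}n\ln(1/\mu)$, the stated bound follows. ∎

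**Corollary 1** *Under the assumptions of Theorem 1, suppose that*

$$|\theta_k(w,y)-\theta_k(x,y)|\le L\|w-x\|^\alpha\quad\forall w,x,y\in C,\quad k=1,2,$$

*with known $L\ge1$ and $\alpha\in(0,1]$. Then a point $x\in C$ with $\psi(x,y)+\phi(x,y)\ge-\varepsilon$ for all $y\in C$ can be found with*

$$2^{O(n^2)}\Big(\frac1\alpha\ln\frac{6L}{r\varepsilon}\Big)^{n+3}$$

*queries.*

*Proof* Apply Theorem 1 with accuracy $\varepsilon/3$ and $\delta=(\varepsilon/3L)^{1/\alpha}$. ∎

The relaxed solutions are also sufficient for the penalty method. The limiting argument below follows [1, Theorem 3] and [7].

**Corollary 2** *Suppose that (H1)–(H3) hold, and let $\lambda_j\in(0,1]$ tend to 0. Let $x_j$ be a $(\lambda_j^2,\lambda_j)$-solution for the pair $(\psi,\lambda_j\phi)$. For fixed $C$, it can be computed with $O(\ln^{n+3}(2/\lambda_j))$ queries. If $x^*$ is a cluster point of $(x_j)$ at which $\psi(\cdot,y)$ and $\phi(\cdot,y)$ are upper semicontinuous for every $y\in C$, then $x^*$ solves (BEP).*

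*Proof* Pass to a subsequence converging to $x^*$. Let $\Psi_j$ and $\Phi_j$ be the suprema of $\psi$ and $\phi$ over $w\in C\cap B(x_j,\lambda_j)$. Then

$$\Psi_j+\lambda_j\Phi_j\ge-\lambda_j^2\quad\text{on }C.$$

Since $\Phi_j\le1$, upper semicontinuity gives $x^*\in S(C,\psi)$. For $z\in S(C,\psi)$, pseudomonotonicity gives $\Psi_j(z)\le0$. Hence $\Phi_j(z)\ge-\lambda_j$, and $\phi(x^*,z)\ge0$. ∎

*Remark 1* Recursion on the dimension also gives polylogarithmic bounds for fixed points of maps that are nonexpansive in the maximum norm [16]. There, each coordinate slice is solved and then discarded on one side. Here the hyperplanes are chosen adaptively, and what shrinks is the set of possible separators.

## 4 On the quasimonotone case

A map $F$ is called quasimonotone if the bifunction $\langle F(x),y-x\rangle$ is quasimonotone. We show that Corollary 1 fails for such maps, even when the other term is affine and monotone.

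**Theorem 2** *For every $p\ge1$, there are a dimension $n$ and a convex body $C\subset\mathbb R^n$ with the following property. For every sufficiently small $\varepsilon>0$, there are an affine monotone map $G$ and a random quasimonotone map $F$ such that:*

1. *$F$ and $G$ are 1-Lipschitz, and their bifunctions are bounded by 1 on $C\times C$;*
2. *every deterministic or randomized method that knows $G$ and evaluates $F$ at most $\varepsilon^{-p}$ times has probability at most $1/2$ of returning a point $x\in C$ with*
$$\langle F(x)+G(x),y-x\rangle\ge-\varepsilon\quad\forall y\in C.$$

As in [11], the proof hides a long path. The difficulty is to make the path compatible with quasimonotonicity. For this we use a vertical curve in a Heisenberg group (compare [3]), with coordinates reused across scales as in Assouad's embedding theorem [4]. The notation of this section is independent of the preceding ones.

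Write $X=(u,\tau)\in\mathbb R^{n-1}\times\mathbb R$, with $n$ odd. Let $J$ be the standard symplectic matrix, and put

$$\omega(u,u')=\langle Ju,u'\rangle,\qquad A(X)=(Ju,1),$$

$$\zeta(X,X')=\langle A(X),X'-X\rangle=\tau'-\tau+\omega(u,u').$$

The map $A$ is affine and monotone. The function $\zeta$ is antisymmetric and affine in each argument.

**Lemma 5** *For every $\kappa\ge1$, there are an odd $n>2\kappa+3$ and a constant $U$ with the following property. For each $j\ge1$, there are points $X_1,\dots,X_{2^j}$, all satisfying $\|u\|\le U$ and $|\tau|\le U$, such that*

$$\zeta(X_i,X_{i'})\ge\tfrac12\,2^{-j/\kappa}\quad\text{whenever }i<i'.$$

*Proof* Put $\beta=2^{-1/(2\kappa)}$ and $U=(1-\beta)^{-2}$. Choose $M$ so large that $8U\beta^M\le1$ and $n=2M2^M+1>2\kappa+3$.

Label each binary word by its length modulo $M$ and its last $M$ letters, padding short words on the left with zeros. Choose an orthonormal symplectic basis $e_{c,0},e_{c,1}$ indexed by the labels $c$, with $\omega(e_{c,0},e_{c,1})=1$.

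For a word $b=b_1\cdots b_j$ and $0\le i<j$, put $g_i=\beta^ie_{c,b_{i+1}}$, where $c$ is the label of $b_1\cdots b_i$. Associate with $b$ the point

$$X_b=\Big(\sum_ig_i,\ -\sum_{i<i'}\omega(g_i,g_{i'})\Big).$$

Both of its components are bounded by $U$.

Let $b$ precede $b'$ lexicographically, and let $l$ be the length of their longest common prefix. Terms involving an index smaller than $l$ cancel, so

$$\zeta(X_b,X_{b'})=\sum_{i,i'\ge l}\omega(g_i,g'_{i'})+\sum_{l\le i<i'}\big(\omega(g_i,g_{i'})-\omega(g'_i,g'_{i'})\big).$$

The term $\omega(g_l,g'_l)$ equals $\beta^{2l}$. Every other term with both indices below $l+M$ vanishes, because the two labels differ. The remaining terms have total modulus at most $4U\beta^{2l+M}\le\beta^{2l}/2$. Finally, $\beta^{2l}\ge2^{-j/\kappa}$. ∎

*Proof of Theorem 2* Apply Lemma 5 with $\kappa=12p$. Put $m=2^j$ and $a=2^{-j/\kappa}$, where $j$ is large. All implied constants below depend only on $p$. Let

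$$T=U+3,\qquad C=\{(u,\tau):\ \|u\|\le2U+3,\ |\tau|\le T\}.$$

*The path.* Perturb $X_1,\dots,X_m$ by independent uniform vectors in $B(0,a^2)$. Add the points $X_{-1}=(0,-T-1)$ and $X_0=(0,-T)$. Then $\zeta(X_i,X_{i'})\ge a/4$ for $i<i'$.

Let $\gamma(s)=(u_s,\tau_s)$, $s\in[-1,m]$, be the piecewise affine path with $\gamma(i)=X_i$. Expanding $\zeta$ in the endpoints of the segments gives

$$\zeta(\gamma(s),\gamma(s'))\ge\tfrac a8\min\{1,s'-s\}\quad\text{for }s<s'.\tag{16}$$

Let $\mathcal T$ be the set of points within $a^3$ of $\gamma([0,m-1])$. Fix $x\in\mathcal T$, choose $s_0\in[0,m-1]$ with $\|x-\gamma(s_0)\|\le a^3$, and put $h(s)=\zeta(\gamma(s),x)$.

We have $h(s)=\zeta(\gamma(s),\gamma(s_0))+O(a^3)$. By (16), outside an interval $|s-s_0|\le c_1a^2$ with a suitable constant $c_1$, the value $h(s)$ has the sign of $s_0-s$ and modulus at least $\frac a{16}\min\{1,|s-s_0|\}$. Inside this interval, for $s<s'$,

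$$h(s)-h(s')=\zeta(\gamma(s),\gamma(s'))+\langle A(\gamma(s))-A(\gamma(s')),x-\gamma(s')\rangle\ge\tfrac a{16}(s'-s).$$

Thus $h$ has a unique zero $s(x)$, is positive before it and negative after it, and satisfies

$$|h(s)|\ge\tfrac a{32}\min\{1,|s-s(x)|\}.$$

For $x,y\in\mathcal T$, we have $|\zeta(\gamma(s(y)),x)|=O(\|x-y\|)$. It follows that $x\mapsto\gamma(s(x))$ is $O(a^{-1})$-Lipschitz on $\mathcal T$.

*The map.* Define

$$\lambda(x)=2\max\{0,\ 1-a^{-3}\operatorname{dist}(x,\gamma([0,m-1]))\}.$$

Put $F_0(x)=-\lambda(x)A(\gamma(s(x)))$ on $\mathcal T$, and $F_0=0$ elsewhere. This map is bounded and $O(a^{-3})$-Lipschitz.

To check quasimonotonicity, suppose that $\langle F_0(x),y-x\rangle>0$ and $F_0(y)\ne0$. Then $\zeta(\gamma(s(x)),y)<0$, so $s(y)<s(x)$. Hence $\zeta(\gamma(s(y)),x)>0$, which means that $\langle F_0(y),x-y\rangle<0$.

*The solutions.* Suppose that $x=(u,\tau)\in C$ solves the variational inequality for $F_0+A$ with accuracy $a^8$. Write $\lambda=\lambda(x)$, $s=s(x)$ and $e=u-\lambda u_s$, with $e=u$ outside $\mathcal T$. Then $F_0(x)+A(x)=(Je,1-\lambda)$. Maximizing over $y\in C$ gives

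$$\langle Je,u\rangle+(2U+3)\|e\|+(1-\lambda)\tau+T|1-\lambda|\le a^8.$$

Since $\langle Je,u\rangle=\lambda\langle Je,u_s\rangle\ge-2(U+1)\|e\|$, we obtain

$$\|e\|\le a^8,\qquad(1-\lambda)\tau+T|1-\lambda|\le a^8.$$

On $\mathcal T$ we have $\tau\le T-1$. So either $|\lambda-1|\le a^4$, or else $\lambda<1$ and $\tau\le-T+a^4$. Also, on $\mathcal T$, the equation $\zeta(\gamma(s),x)=0$ gives $\tau-\tau_s=O(a^8)$.

In the second alternative, either $\lambda=0$ or $s\le O(a^4)$. In both cases $\|x-X_0\|=O(a^4)$. This forces $\lambda\ge3/2$, a contradiction.

In the first alternative, $\|x-\gamma(s)\|=O(a^4)$, and $\tau\ge-T$ gives $s\ge-O(a^4)$. If $s\le m-1$, we again get $\lambda\ge3/2$. Therefore $s>m-1$, and $x$ is within $a^3$ of the last segment $[X_{m-1},X_m]$.

*The information.* Fix the random choices of the method, and count its output as a final evaluation. Suppose there are at most $m/2$ evaluations in all.

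Consider a simulated run in which the $l$-th evaluation is answered with $\gamma([0,2l-1])$ in place of $\gamma([0,m-1])$ in the definition of $\lambda$. This answer depends only on $X_1,\dots,X_{2l}$. It is the true answer unless the evaluation point is within $a^3$ of a segment $[X_i,X_{i+1}]$ with $i\ge2l-1$.

In the simulated run, the $l$-th point is independent of the endpoints of all these segments. Cover the parameter interval of one such segment by a net of $O(a^{-3})$ values, with mesh a small multiple of $a^3$. At each value, one endpoint has weight at least $1/2$. Conditioning on the other endpoint shows that the corresponding point of the segment is within $2a^3$ of the evaluation point with probability at most $(4a)^n$.

Summing over net values, segments and evaluations, the probability of any such event is

$$O(m^2a^{n-3})=O(a^{n-3-2\kappa}),$$

which is less than $1/2$ for large $j$. If no such event occurs, the true run coincides with the simulated run. Its output is then farther than $a^3$ from the last segment, so it is not a solution.

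Finally, put $F=c_2a^3F_0$ and $G=c_2a^3A$, with $c_2>0$ small enough for assertion 1. Given a small $\varepsilon$, choose the largest $j$ with $c_2a^{11}\ge\varepsilon$. Then $m=a^{-12p}$ is of order $\varepsilon^{-12p/11}$. Hence $m/2\ge\varepsilon^{-p}+1$ for all sufficiently small $\varepsilon$. ∎

Corollary 1 and Theorem 2 show that, for Lipschitz data in fixed dimension, penalized problems with two pseudomonotone terms have polylogarithmic oracle complexity. With one quasimonotone term, the complexity can exceed any prescribed power of $1/\varepsilon$, in a suitable dimension. The bound in Theorem 1 grows quickly with $n$, and we do not claim that its exponent is optimal. Whether a bound polynomial in both $n$ and $\log(1/\varepsilon)$ holds under (H1)–(H3) is not settled here.
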